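# Sensing Dictionaries Beat the Coherence Bound for Sparse Atoms

Claude

*Autonomous unpublished manuscript*

## Abstract

In a highly redundant dictionary whose atoms have $s$ non-zero entries, the coherence is at least about $1/s$, and the restricted isometry property fails beyond order $2s$. We show that neither limit holds once the sensing is done with a second dictionary. For every fixed $k$ and all $1/N\le\varepsilon\le1/2$ we give an explicit 0/1 dictionary with $N$ atoms, $O(\varepsilon^{-1/k}\log N)$ ones per atom and cross-coherence at most $\varepsilon$. Its dimension is $N^{o(1)}$ whenever $1/\varepsilon=N^{o(1)}$. This yields a deterministic linear sketch for $\ell_1$ point queries whose update cost grows like an arbitrarily small power of $1/\varepsilon$.

A power saving remains possible in nearly optimal dimension. For fixed $A,\eta$, large $K$ and $N\le K^A$, there is a matrix with at most $K^{1+\eta}$ rows and $K^{1-c}$ non-zero entries per column, $c=c(A,\eta)>0$, for which iterated thresholding with a sensing dictionary achieves the uniform $\ell_2/\ell_1$ guarantee of order $K$ from exact measurements.

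## 1 Introduction

Greedy algorithms use a dictionary twice: to detect which atoms are present in a signal, and to rebuild the signal from them. Schnass and Vandergheynst [17] proposed handing the first task to a separate *sensing dictionary*, and found numerically that this can lower the correlations that govern recovery. We ask whether the separation gives guarantees that no single dictionary of the same cost can give. To state the question we need some vocabulary.

A dictionary is a real $d\times N$ matrix $\Phi$ with columns (atoms) $\varphi_i$. Its *weight* $s$ is the largest number of non-zero entries in an atom. The weight is the number of measurements in $y=\Phi x$ that have to be changed when one coefficient of $x$ changes. A *pair* $(\Phi,\Psi)$ consists of two $d\times N$ matrices with $\langle\psi_i,\varphi_i\rangle=1$ for all $i$. Its cross-coherence and its restricted biorthogonality constants [13] are
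$$
\tilde\mu=\max_{i\ne j}|\langle\psi_i,\varphi_j\rangle|,\qquad
\tilde\delta_K=\max_{|I|\le K}\|\Psi_I^\star\Phi_I-\mathrm{Id}\|_{2\to2}\le (K-1)\tilde\mu .
$$
For $\Psi=\Phi$ these are the coherence $\mu$ and the restricted isometry constants $\delta_K$. Our atoms will have exactly $s$ entries of modulus one. Passing to $(\Phi/\sqrt s,\sqrt s\,\Psi)$ gives them unit norm and changes neither quantity. Logarithms are to base two, and $[n]=\{1,\dots,n\}$.

Each quantity controls a standard guarantee that holds for all $x\in\mathbb R^N$ at once. If $\tilde\mu\le\varepsilon$, one sensing step answers *point queries*:
$$
\|\Psi^\star\Phi x-x\|_\infty\le\varepsilon\|x\|_1. \tag{1}
$$
If $\tilde\delta_{6K}\le1/4$, iterated thresholding gives, in the limit, the $\ell_2/\ell_1$ bound
$$
\|\hat x-x\|_2\le C\,\sigma_K(x)/\sqrt K, \tag{2}
$$
where $\sigma_K(x)$ is the $\ell_1$ error of the best $K$-term approximation of $x$.

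With a single dictionary, small constants force heavy atoms. The following is a simple form of bounds due to Chandar [5] and to Nelson and Nguyen [14].

**Proposition 1.** *A dictionary of unit norm atoms and weight $s$ satisfies*
$$
\mu\ge\frac1s-\frac dN,\qquad\text{and}\qquad s\ge\frac12\min\Big(K,\frac Nd\Big)\ \text{ if }\delta_K\le1. \tag{3}
$$

*Proof.* Every atom has an entry of modulus at least $s^{-1/2}$, so $\lceil N/d\rceil$ atoms have such an entry in the same row. A suitably signed sum of $r$ of them has squared norm at least $r^2/s$. This squared norm is at most $r+r^2\mu$, and at most $(1+\delta_K)r$ if $r\le K$. Take $r$ as large as allowed. □

To our knowledge, all existing constructions for (1) and (2) at high redundancy pay this price. The deterministic point query sketches of Nelson, Nguyen and Woodruff [15] are incoherent matrices, such as the polynomial matrices of [11, 6], and have weight at least of order $1/\varepsilon$. The lower bounds on update time for general sketches are only logarithmic [12], which leaves a wide gap. Expander matrices have logarithmic weight, but their guarantee is $\ell_1/\ell_1$ rather than (1) or (2), see [2]. This leads to the following question.

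**Problem 1.** *At high redundancy, is weight of order $1/\varepsilon$ necessary for (1), and weight of order $K$ for (2)? Or are these costs caused by sensing with the dictionary itself?*

Our main result shows that they are caused by the sensing.

**Theorem 1.** *Let $k\ge1$ and $D\ge2$ be integers, $q$ a prime power and $1\le n\le q$. There is an explicit pair, with $\Phi$ a 0/1 matrix, such that*
$$
N=q^{D^k},\qquad d=kn\,N^{k/D},\qquad s=kn,\qquad \tilde\mu\le\Big(\frac{k2^{k+1}D^k}{n}\Big)^k. \tag{4}
$$
*Consequently there is a constant $C_k$ such that, for all $N\ge2$ and $1/N\le\varepsilon\le1/2$, an explicit pair with $N$ atoms has $\tilde\mu\le\varepsilon$ and*
$$
s\le C_k\,\varepsilon^{-1/k}\log N,\qquad
\log d\le C_k(\log N)^{1-1/k}\big(\log(\varepsilon^{-1}\log N)\big)^{1/k}. \tag{5}
$$

For $k=1$ this is the classical polynomial construction. For fixed larger $k$ and $D$, the cross-coherence decays like $s^{-k}$, while the coherence stays above $1/s-d/N$. The second bound in (3) can be overcome as well.

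**Theorem 2.** *Let $k\ge2$ and $0<\delta\le1/2$. There is $C=C(k,\delta)$ such that, for all $K\le N$ and $1/K\le\varepsilon\le\delta$, some pair with $N$ atoms and $\Phi$ with entries in $\{0,\pm1\}$ has $\tilde\delta_K\le\delta$ and*
$$
s\le CK\varepsilon^{1-1/k}\log^2N,\qquad
\log(d/K)\le C(\log N)^{1-1/k}\big(\log(\varepsilon^{-1}\log N)\big)^{1/k}.
$$

Three special cases show the range of these results.

**Corollary 1.** *Fix $A\ge1$ and $0<\gamma,\eta\le1$. There is $c>0$ such that pairs with $N$ atoms and the following parameters exist.*

*(a) For large $N$ and $N^{-c}\le\varepsilon\le1/2$: $\ \tilde\mu\le\varepsilon$, $\ d\le N^\eta$ and $s=O(\varepsilon^{-\gamma})$.*

*(b) For small $\varepsilon$ and $N\le\varepsilon^{-A}$: $\ \tilde\mu\le\varepsilon$, $\ d\le\varepsilon^{-2-\eta}$ and $s\le\varepsilon^{-1+c}$.*

*(c) For large $K$ and $N\le K^A$: $\ \tilde\delta_{6K}\le1/4$, $\ d\le K^{1+\eta}$ and $s\le K^{1-c}$.*

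*The pairs in (a) and (b) are explicit.*

The dimensions in (b) and (c) are optimal up to the $\eta$ in the exponent, once $N\ge\varepsilon^{-2}$ and $N\ge K$ respectively. Indeed, comparing the trace and the Frobenius norm of $\Psi^\star\Phi$ gives $d\ge N/(1+N\tilde\mu^2)$, and $\tilde\delta_K<1$ gives $d\ge K$.

In Section 2 we build the pairs of Theorem 1 and show that linear preconditioning cannot replace their sensing dictionaries. In Section 3 we prove Theorem 2, Corollary 1 and the guarantee (2). Section 4 discusses limitations. One counting lemma needs a little algebraic geometry, and its proof is in the appendix.

## 2 Sparse Atoms for Thresholding and (O)MP

An example shows how errors can multiply while weights only add. Take a pair of size $d_0\times N_0$ with weight $s_0$ and cross-coherence $\varepsilon_0$, and put $G=\Psi_0^\star\Phi_0$. Stack the $k$ matrices $\mathrm{Id}\otimes\dots\otimes\Phi_0\otimes\dots\otimes\mathrm{Id}$, as in the parity check matrix of a product code [9]. The result $\Phi$ has weight at most $ks_0$. After expanding
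$$
\mathrm{Id}-(\mathrm{Id}-G)^{\otimes k},
$$
every remaining term contains a factor $G$. This matrix is therefore of the form $\Psi^\star\Phi$. It has unit diagonal, and its other entries have modulus at most $\varepsilon_0^k$.

The example compresses very little, since $d\ge N^{1-1/k}$. To repair this we index the atoms by the elements of a vector space over a finite field, and take the tensor power of that space. The exponent $1-1/k$ then applies to $\log N$ instead of $N$. The errors no longer factorise, so the cancellation needs a new proof. Negative weights are essential, as they are in the weighted pseudorandom generators of [4].

### 2.1 The Dictionary and its Sensing Dictionary

Let $P$ be the space of polynomials over $\mathbb F_q$ of degree less than $D$. We identify $P^{\otimes k}$ with the polynomials in $X_1,\dots,X_k$ of degree less than $D$ in each variable. Its $N=q^{D^k}$ elements index the atoms.

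Choose linear maps $L_{b,i}:P\to\mathbb F_q^r$ for $b\in[k]$ and $i\in[n]$. For $t\in[n]^k$ and $J\subseteq[k]$, let $L_{J,t}$ be the tensor product that has $L_{b,t_b}$ in each position $b\in J$ and the identity elsewhere. Note that
$$
L_{J',t}\ \text{ factors through }\ L_{J,t}\quad\text{whenever } J\subseteq J'. \tag{6}
$$
Write $h_{b,i}$ for the map $L_{\{b\},t}$ with $t_b=i$. Its target space has $q^{rD^{k-1}}$ elements.

The rows of $\Phi$ are indexed by triples $(b,i,w)$, with $w$ in the target space of $h_{b,i}$, and
$$
\varphi_Z(b,i,w)=\mathbf 1[h_{b,i}Z=w].
$$
Thus $\Phi$ consists of $kn$ hash tables, and
$$
s=kn,\qquad d=kn\,q^{rD^{k-1}}. \tag{7}
$$

By (6), the table of any map $L_{J,t}$ with $J\ne\emptyset$ can be obtained by adding up cells of a stored table. Precisely, let $b=\min J$ and write $L_{J,t}=R\circ h_{b,t_b}$, where $R$ applies the remaining maps. Let $u_{Z,J,t}\in\{0,1\}^d$ be the indicator of the rows $(b,t_b,w)$ with $Rw=L_{J,t}Z$. Then
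$$
\langle u_{Z,J,t},\varphi_{Z'}\rangle=\mathbf 1[L_{J,t}(Z-Z')=0].
$$
We define the sensing atoms by inclusion and exclusion:
$$
\psi_Z=\frac1{n^k}\sum_{t\in[n]^k}\ \sum_{\emptyset\ne J\subseteq[k]}(-1)^{|J|+1}u_{Z,J,t}. \tag{8}
$$
Since $\sum_{J\neq\emptyset}(-1)^{|J|+1}=1$, we have $\langle\psi_Z,\varphi_Z\rangle=1$.

### 2.2 Worst Case Analysis of the Cross-Coherence

For $W\ne0$ and $t\in[n]^k$, put
$$
\mathcal U_t(W)=\{J\subseteq[k]:L_{J,t}W=0\}.
$$
This family does not contain $\emptyset$, and by (6) it is closed under taking supersets. Call $t$ *critical* for $W$ if the inclusion-minimal members of $\mathcal U_t(W)$ cover $[k]$.

**Lemma 1.** *If every $W\ne0$ has at most $M$ critical points, then $\tilde\mu\le2^{k-1}M/n^k$.*

*Proof.* For $W=Z-Z'\ne0$,
$$
\langle\psi_Z,\varphi_{Z'}\rangle=\frac1{n^k}\sum_t\ \sum_{J\in\mathcal U_t(W)}(-1)^{|J|+1}.
$$
The inner sum has modulus at most $2^{k-1}$. If $t$ is not critical, some $b$ lies in no minimal member of $\mathcal U_t(W)$. Adding $b$ to a set or removing it then does not affect membership in $\mathcal U_t(W)$. This pairs off the members with opposite signs, so the inner sum is zero. □

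It remains to choose the maps so that $M$ does not depend on $n$. Fix distinct $\tau_1,\dots,\tau_n\in\mathbb F_q$, take $r=k$, and set
$$
L_{b,i}f=\big(f(\tau_i),\,f(\tau_i^{D}),\,\dots,\,f(\tau_i^{D^{k-1}})\big). \tag{9}
$$

**Lemma 2.** *For the maps (9), every $W\ne0$ has at most $2^{k^2}(kD^k)^k$ critical points.*

The proof is in Appendix A.

*Proof of Theorem 1.* Equation (7) and Lemmas 1 and 2 give (4).

For (5), put $\ell=\log N$ and $\lambda=\log(\ell/\varepsilon)$, so that $1\le\lambda\le2\ell$. Let $n=q$ be the least power of two that is at least $k2^{2k+1}\ell\varepsilon^{-1/k}$, and let
$$
D=\max\big(2,\lceil(\ell/\log q)^{1/k}\rceil\big)\le2\max(1,\ell/\log q)^{1/k}.
$$
Then $q^{D^k}\ge N$ and $D^k\le2^k\ell$. So (4) gives $\tilde\mu\le\varepsilon$ and the stated weight, and we keep any $N$ of the atoms. Finally,
$$
\log d\le\log(kq)+k2^{k-1}\max\big(\log q,\ \ell^{1-1/k}(\log q)^{1/k}\big).
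$$
This is $O_k(\ell^{1-1/k}\lambda^{1/k})$, because $\log q=O_k(\lambda)$ and $\lambda\le2\ell$. □

The cumulative cross-coherence of order $K$ of these pairs is at most $K\varepsilon$. Theorems 3 and 4 of [17] therefore apply to every $K$-sparse $x$. Thresholding with $\Psi$ finds each component with $|x_i|>(2K-1)\varepsilon\|x\|_\infty$, and (Orthogonal) Matching Pursuit with $\Psi$ selects only atoms of the support if $(2K-1)\varepsilon<1$. For fixed $k$ and $D$, the latter condition allows $K$ of order $s^k$.

Viewed as a sketch, $\Phi x$ answers the point queries (1) deterministically under arbitrary positive and negative updates of $x$. An update changes $s$ counters, and each address costs $O(kD^k)$ field operations. For fixed $k$, a query is evaluated from (8) in time polynomial in $d$. Formula (8) also gives $\|\psi_Z\|_\infty\le2^{k-1}/n$. A perturbation $e$ of the counters therefore adds at most $k2^{k-1}\|e\|_1/s$ to the error in (1).

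### 2.3 Random Evaluation Points

If explicitness is not required, one evaluation per map is enough. This improves the exponents, and the proof does not use Lemma 2.

**Proposition 2.** *Let $0<\beta\le1$, $q\ge(D(n+1)^k)^{1+\beta}$ and $T=\lceil4D^k/\beta\rceil$. Take $r=1$ and $L_{b,i}f=f(a_{b,i})$, with independent uniform $a_{b,i}\in\mathbb F_q$. With probability at least $1-1/N$, the pair of Section 2.1 has $\tilde\mu\le(2T/n)^k$.*

*Proof.* Call $(b,i)$ a label, and call a set $\{(b,t_b):b\in J\}$ a candidate. There are $(n+1)^k$ candidates. A candidate is a *minimal zero* of $W$ if $J$ is minimal in $\mathcal U_t(W)$; this depends only on the candidate. Call a sequence of candidates *fresh* if each contains a label that occurs in none of its predecessors.

Fix $W\ne0$ and a fresh sequence of length $T$. Reveal the points $a_{b,i}$ candidate by candidate, each time revealing a new label last. For a candidate to be a minimal zero, substituting its other points into $W$ must leave a non-zero polynomial. Fewer than $D$ values of the last point annihilate that polynomial. Hence the whole sequence consists of minimal zeros with probability at most $(D/q)^T$.

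A union bound over $W$ and over the sequences gives total probability at most
$$
q^{D^k}\big(D(n+1)^k/q\big)^T\le q^{D^k-T\beta/2}\le 1/N.
$$
Outside this event, a maximal fresh sequence of minimal zeros of any $W\neq0$ has fewer than $T$ members. So at most $kT$ labels occur in minimal zeros of $W$. All $k$ labels of a critical point are among them. By the inequality of arithmetic and geometric means there are at most $T^k$ critical points, and Lemma 1 finishes the proof. □

Up to constants and arbitrarily small losses in the exponents, cross-coherence $\varepsilon$ is thus reached with the following sizes.

| $k$ | $D$ | weight $s$ | dimension $d$ | atoms $N$ |
|---|---|---|---|---|
| 2 | 2 | $\varepsilon^{-1/2}$ | $\varepsilon^{-5/2}$ | $\varepsilon^{-4}$ |
| 2 | 3 | $\varepsilon^{-1/2}$ | $\varepsilon^{-7/2}$ | $\varepsilon^{-9}$ |
| 3 | 3 | $\varepsilon^{-1/3}$ | $\varepsilon^{-28/3}$ | $\varepsilon^{-27}$ |

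By (3), coherence $\varepsilon$ at any of these sizes requires weight at least $1/(2\varepsilon)$.

### 2.4 Linear Preconditioning is not Enough

Schnass and Vandergheynst first obtain sensing dictionaries of the form $B^\star B\Phi$ from a change of coordinates $B$, and then drop this restriction. For our dictionaries, dropping it is what produces the gain.

**Theorem 3.** *Let $\Phi$ be any dictionary of Section 2.1, with all $N=q^{D^k}$ atoms, and let $B$ be a matrix that annihilates no atom. Then the normalised columns of $B\Phi$ have coherence $\mu\ge1/s-d/N$. The same lower bound holds for $\tilde\mu$ if $\psi_Z=B^\star B\varphi_Z/\|B\varphi_Z\|_2^2$.*

*Proof.* Let $H_1,\dots,H_s$ be the kernels of the maps $h_{b,i}$. Each has at least $N/d$ elements. Consider vector valued functions on $P^{\otimes k}$, with $\|f\|^2=\sum_Z\|f(Z)\|_2^2$, and let $\Pi_j$ average over the cosets of $H_j$. The $\Pi_j$ are commuting orthogonal projections, so
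$$
\mathrm{Id}-\prod_j(\mathrm{Id}-\Pi_j)\preceq\sum_j\Pi_j .
$$
The function $f(Z)=B\varphi_Z$ is a sum of $s$ functions, the $j$th of which is constant on the cosets of $H_j$. The product above therefore annihilates $f$, and $\|f\|^2\le\sum_j\langle f,\Pi_jf\rangle$. On the other hand, the Cauchy–Schwarz inequality gives
$$
\langle f,\Pi_jf\rangle=\frac1{|H_j|}\sum_{W\in H_j}\sum_Z\langle f(Z),f(Z+W)\rangle\le\Big(\frac dN+\mu\Big)\|f\|^2 .
$$
Hence $1\le s(d/N+\mu)$.

For the last claim, note that the normalised correlation of $B\varphi_Z$ and $B\varphi_{Z'}$ is, in modulus, the geometric mean of $|\langle\psi_Z,\varphi_{Z'}\rangle|$ and $|\langle\psi_{Z'},\varphi_Z\rangle|$. □

## 3 Sparse Atoms for Iterated Thresholding

The estimate $\tilde\delta_K\le(K-1)\tilde\mu$ is useful only in dimension at least of order $\min(N,K^2)$. To get close to dimension $K$, we start from a moderate cross-coherence and let random signs do the rest.

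### 3.1 From Cross-Coherence to Restricted Biorthogonality

**Lemma 3.** *There is an absolute constant $C_0$ with the following property. Let a pair with $N\ge2$ atoms have $\tilde\mu\le\varepsilon\le\delta$, and let $m\ge C_0(\varepsilon/\delta)K\log N$. Draw independent uniform $\xi_i\in\{\pm1\}^m$, and set*
$$
\varphi_i'=\xi_i\otimes\varphi_i,\qquad\psi_i'=\tfrac1m\,\xi_i\otimes\psi_i .
$$
*The new pair has dimension $md$ and weight $ms$. With probability at least $1-1/N$ it satisfies $\tilde\delta_K\le\delta$.*

*Proof.* We use the Hanson–Wright inequality [16]: for a vector $\xi$ of independent signs and a matrix $Q$ with zero diagonal,
$$
\Pr\big(|\xi^\star Q\xi|>u\big)\le2\exp\Big(-c\min\Big(\frac{u^2}{\|Q\|_F^2},\frac{u}{\|Q\|_{2\to2}}\Big)\Big),
$$
where $c>0$ is absolute.

Put $E=\Psi^\star\Phi-\mathrm{Id}$. The corresponding matrix of the new pair has entries $E'_{ij}=E_{ij}\langle\xi_i,\xi_j\rangle/m$. For unit vectors $x,z$, the matrix $M_{ij}=z_iE_{ij}x_j$ has zero diagonal and $\|M\|_F\le\varepsilon$. Moreover $z^\star E'x$ is the quadratic form of $Q=\frac1m\mathrm{Id}_m\otimes M$ in the $mN$ signs. Since $\|Q\|_F^2\le\varepsilon^2/m$, $\|Q\|_{2\to2}\le\varepsilon/m$ and $\varepsilon\le\delta$,
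$$
\Pr\big(|z^\star E'x|>\delta/2\big)\le2\exp\big(-cm\delta/(4\varepsilon)\big).
$$

It is enough to consider the at most $N^K$ supports $I$ of size $\min(K,N)$. For each, take a $\frac14$-net of the unit sphere of $\mathbb R^I$ with at most $9^K$ points. The norm of the submatrix $E'_{I,I}$ is at most twice the maximum of $|z^\star E'x|$ over the net. A union bound over at most $(81N)^K$ events finishes the proof. □

*Proof of Theorem 2.* Apply Lemma 3 to the pair (5), with $m=\lceil C_0(\varepsilon/\delta)K\log N\rceil$. As $\varepsilon K\ge1$, we have $m=O_\delta(\varepsilon K\log N)$. This gives the stated weight. The factor $m/K=O_\delta(\log N)$ in the dimension is absorbed by enlarging $C$. □

*Proof of Corollary 1.* Atoms may always be discarded, so we are free to increase $N$.

(a) Take $k=\lceil1/\gamma\rceil$ and $D=\lceil4k/\eta\rceil$. Let $q$ be the least power of two with $q^{D^k}\ge N$, and let $n=\lceil k2^{k+1}D^k\varepsilon^{-1/k}\rceil$. If $c\le1/(2D^k)$ and $N$ is large, then $n\le q$. Now (4) gives $\tilde\mu\le\varepsilon$, $s=O(\varepsilon^{-\gamma})$ and $d\le kq^{2kD^{k-1}}=O(N^{\eta/2})$.

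(b) Let $N=\lceil\varepsilon^{-A}\rceil$. Given two pairs with $N$ atoms, form the atoms $\varphi_i\otimes\varphi_i'$ and the sensing atoms $\psi_i\otimes\psi_i'$. Dimensions, weights and the entries of $\Psi^\star\Phi$ all multiply.

For the first pair use (5) with $k=2$ and accuracy $\varepsilon^\theta$, where $0<\theta<1$ is fixed. Its weight is $O(\varepsilon^{-\theta/2}\log N)$. For small $\varepsilon$ its dimension is at most $\varepsilon^{-2C_2\sqrt{A\theta}}$, and we choose $\theta$ so that this is at most $\varepsilon^{-\eta/2}$.

For the second pair use $k=1$ and accuracy $\varepsilon^{1-\theta}$. By the proof of Theorem 1, it has weight $q=O(\varepsilon^{-1+\theta}\log N)$ and dimension $q^2$. The product has the required parameters for $c\le\theta/4$.

(c) Let $N=\lceil6K^A\rceil$. Apply Theorem 2 with order $6K$, $k=2$, $\delta=1/4$ and $\varepsilon=K^{-\theta}$. For large $K$ we get $s=O(K^{1-\theta/2}\log^2K)$ and $d\le K^{1+2C\sqrt{A\theta}}$. Choose $\theta$ small and $c\le\theta/4$. □

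### 3.2 Worst Case Analysis of Iterated Thresholding

Let $\mathcal H_{2K}$ keep the $2K$ largest entries of a vector. Starting from $x^0=0$, iterate:

| | |
|---|---|
| Sensing: | $u=x^t+\Psi^\star(y-\Phi x^t)$ |
| Reconstruction: | $x^{t+1}=\mathcal H_{2K}(u)$ |

This is the algorithm of Blumensath and Davies [3], in the oblique form of Lee, Bresler and Junge [13]. The analysis is theirs, and we include it to obtain exactly the form (2).

**Proposition 3.** *If $\tilde\delta_{6K}\le1/4$, then for every $x\in\mathbb R^N$ and $y=\Phi x$,*
$$
\|x^t-x\|_2\le2^{-t}\|x\|_2+11\,\sigma_K(x)/\sqrt K .
$$

*Proof.* Write $\sigma=\sigma_K(x)$, $x_*=\mathcal H_{2K}(x)$ and $E=\Psi^\star\Phi-\mathrm{Id}$. The entries of $x-x_*$ have modulus at most $\sigma/K$, so $\|x-x_*\|_2\le\sigma/\sqrt K$. Split $x-x_*$ into blocks $z_1,z_2,\dots$ of $2K$ entries, in order of decreasing modulus. Then $\|z_{j+1}\|_2\le\|z_j\|_1/\sqrt{2K}$, and so $\sum_j\|z_j\|_2\le2\sigma/\sqrt K$.

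Let $S$ be the union of the supports of $x_*$ and $x^{t+1}$. Since $x^{t+1}$ is a best $2K$-term approximation of $u$,
$$
\|x^{t+1}-x_*\|_2\le2\|(u-x_*)_S\|_2 .
$$
We have $u-x_*=E(x_*-x^t)+\sum_j(\mathrm{Id}+E)z_j$. Restricted to $S$, each term involves at most $6K$ indices. Therefore
$$
\|x^{t+1}-x_*\|_2\le\tfrac12\|x^t-x_*\|_2+5\sigma/\sqrt K .
$$
Sum the recursion and add $\|x-x_*\|_2$. □

With Corollary 1(c), this gives (2) from $K^{1+\eta}$ measurements of weight $K^{1-c}$. A restricted isometry of the same size needs weight at least $K/2$ as soon as $N\ge K^{2+\eta}$. With Corollary 1(a) and $\varepsilon=1/(24K)$, it gives (2) for an explicit matrix with at most $N^\eta$ rows and weight $O(K^\gamma)$, provided $24K\le N^c$. Together with (1), this answers Problem 1.

## 4 Discussion, Conclusions & Future Work

Separating sensing from reconstruction changes what sparse matrices can do. The bounds (3) hold for every single dictionary. For our hash dictionaries, the coherence bound also survives every linear preconditioner. A general sensing dictionary beats it by an arbitrary power.

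There are three limitations.

- **Dimension.** The arbitrary power in Theorem 1 needs a dimension well above $\varepsilon^{-2}$, and for $k\ge2$ the bound (5) is not polynomial in $\log N$. In nearly optimal dimension we save only a small power.
- **Cost of sensing.** Only $\Phi$ is sparse. Updates become cheaper, but queries need not.
- **Noise.** We do not bound the Euclidean norms of the sensing atoms by a constant, and we do not claim the stability under $\ell_2$ measurement noise that restricted isometries provide. For the close link between such stability and restricted isometry, see [1].

We have not shown that the trade-off (5) is optimal. In particular, we do not know whether weight $\varepsilon^{-\gamma}\,\mathrm{polylog}\,N$, for a fixed $\gamma<1$, is possible for all $N$ in dimension polynomial in $\varepsilon^{-1}\log N$.

A negative answer may be hard to prove. If an incoherent matrix $M$ with unit columns factors as $B\Phi$, then $B^\star M$ is a sensing dictionary for $\Phi$ with cross-coherence $\mu(M)$. A polynomial lower bound on the weight would thus give a polynomial query lower bound for an explicit linear data structure problem, a well-known obstacle [7]. Dictionaries made of linear hash tables, like ours, may be a more accessible first case.

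## A Proof of Lemma 2

The plan is to show that minimal zeros are isolated points of an algebraic set of small degree. Using rapidly growing powers to force an intersection to be finite is an idea from the construction of variety evasive sets [8].

We use Bézout's inequality in the following form [10]. Over an algebraically closed field, the common zero set of any family of polynomials of degree at most $T$ in $j$ variables has at most $T^j$ isolated points.

We also need heights. Let $\mathbb K$ be the function field of an irreducible curve over $\overline{\mathbb F}_q$, and let $v$ range over its normalised valuations. For a non-zero polynomial $g=\sum_jc_jX^j\in\mathbb K[X]$ and for $x\in\mathbb K$, put
$$
\mathrm{ht}(g)=-\sum_v\min_jv(c_j),\qquad \mathrm h(x)=\mathrm{ht}(X-x)=-\sum_v\min(0,v(x)).
$$
Then $\mathrm h(x^e)=e\,\mathrm h(x)$ for $e\ge1$, and $\mathrm h(x)>0$ if $x$ is not constant. The product formula gives $\mathrm{ht}\ge0$, and Gauss's lemma gives $\mathrm{ht}(gg')=\mathrm{ht}(g)+\mathrm{ht}(g')$. Consequently,
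$$
g\neq0,\quad g(x)=0\qquad\Longrightarrow\qquad \mathrm h(x)\le\mathrm{ht}(g). \tag{10}
$$

**Lemma 4.** *Let $u_1,\dots,u_j\in\mathbb K$ satisfy $0<\mathrm h(u_1)\le\dots\le\mathrm h(u_j)$, and put $x_i=u_i^{D^{i-1}}$. Then no non-zero polynomial $f$ over $\overline{\mathbb F}_q$ of degree less than $D$ in each variable vanishes at $(x_1,\dots,x_j)$.*

*Proof.* We use induction on $j$, the case $j=0$ being trivial. By the induction hypothesis, $g(X)=f(x_1,\dots,x_{j-1},X)$ is not zero. Each of its coefficients $c$ satisfies $v(c)\ge(D-1)\sum_{i<j}\min(0,v(x_i))$ for every $v$. Hence
$$
\mathrm{ht}(g)\le(D-1)\sum_{i<j}D^{i-1}\mathrm h(u_i)\le(D^{j-1}-1)\,\mathrm h(u_j)<\mathrm h(x_j).
$$
By (10), $g(x_j)\ne0$. □

From now on we identify the index $i$ with the field element $\tau_i$. Formula (9) defines $L_{J,t}$ for every $t\in\overline{\mathbb F}_q^{\,J}$. The equation $L_{J,t}W=0$ says that each of the substitutions
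$$
X_b=t_b^{D^{e_b}}\quad(b\in J),\qquad e\in\{0,\dots,k-1\}^J,
$$
turns $W$ into the zero polynomial in the remaining variables.

**Lemma 5.** *Let $J$ be minimal in $\mathcal U_t(W)$ and let $\emptyset\ne B\subseteq J$. Then $t_B$ is an isolated point of*
$$
V=\big\{u\in\overline{\mathbb F}_q^{\,B}:\ L_{J,(t_{J\setminus B},\,u)}W=0\big\}.
$$
*The set $V$ has at most $(kD^k)^{|B|}$ isolated points.*

*Proof.* The equations of $V$ have degree at most $(D-1)D^{k-1}$ in each variable, so their total degree is at most $kD^k$. Bézout's inequality gives the second claim.

Suppose that $t_B$ is not isolated. Then it lies on an irreducible curve $\Gamma\subseteq V$. Let $B'\subseteq B$ be the non-empty set of coordinates that are not constant on $\Gamma$. The other coordinates agree with those of $t$ along $\Gamma$.

By the minimality of $J$, we have $L_{J\setminus B',t}W\ne0$. So one of the substitutions for the variables in $J\setminus B'$ leaves a non-zero polynomial. Expand this polynomial in the variables outside $J$, and pick a non-zero coefficient $f$. It is a polynomial in $(X_b)_{b\in B'}$ of degree less than $D$ in each variable.

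Since $\Gamma\subseteq V$, the coordinate functions $u_b$ satisfy, in the function field of $\Gamma$,
$$
f\big((u_b^{D^{e_b}})_{b\in B'}\big)=0\qquad\text{for all } e\in\{0,\dots,k-1\}^{B'}.
$$
Order $B'$ by increasing $\mathrm h(u_b)$, and assign the exponents $e_b=0,1,\dots,|B'|-1$ in this order. The resulting equation contradicts Lemma 4. □

We can now count the critical points. If $t$ is critical for $W$, choose minimal members $J_1,\dots,J_\rho$ of $\mathcal U_t(W)$ that cover $[k]$ and for which every set
$$
B_i=J_i\setminus(J_1\cup\dots\cup J_{i-1})
$$
is non-empty. Then $\rho\le k$. Padding with empty sets shows that there are at most $2^{k^2}$ possible sequences $(J_i)$.

Fix one such sequence. The coordinates in $J_i\setminus B_i$ belong to $B_1\cup\dots\cup B_{i-1}$. Once $t_{B_1},\dots,t_{B_{i-1}}$ are known, the set $V$ of Lemma 5 for $(J_i,B_i)$ is therefore determined, and there are at most $(kD^k)^{|B_i|}$ possibilities for $t_{B_i}$. The sets $B_i$ partition $[k]$, so the sequence accounts for at most $(kD^k)^k$ points. Altogether there are at most $2^{k^2}(kD^k)^k$ critical points. □

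## References

[1] Z. Allen-Zhu, R. Gelashvili, and I. Razenshteyn. Restricted isometry property for general p-norms. *IEEE Transactions on Information Theory*, 62(10), 2016.

[2] R. Berinde, A. Gilbert, P. Indyk, H. Karloff, and M. Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. In *Proc. Allerton Conference*, 2008.

[3] T. Blumensath and M. Davies. Iterative hard thresholding for compressed sensing. *Appl. Comput. Harmon. Anal.*, 27(3), 2009.

[4] M. Braverman, G. Cohen, and S. Garg. Hitting sets with near-optimal error for read-once branching programs. In *Proc. STOC*, 2018.

[5] V. Chandar. *Sparse Graph Codes for Compression, Sensing, and Secrecy*. PhD thesis, MIT, 2010.

[6] R. DeVore. Deterministic constructions of compressed sensing matrices. *Journal of Complexity*, 23, 2007.

[7] Z. Dvir, A. Golovnev, and O. Weinstein. Static data structure lower bounds imply rigidity. In *Proc. STOC*, 2019.

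[8] Z. Dvir, J. Kollár, and S. Lovett. Variety evasive sets. *Computational Complexity*, 23, 2014.

[9] P. Elias. Error-free coding. *Trans. IRE Professional Group on Information Theory*, 4, 1954.

[10] J. Heintz. Definability and fast quantifier elimination in algebraically closed fields. *Theoretical Computer Science*, 24, 1983.

[11] W. Kautz and R. Singleton. Nonrandom binary superimposed codes. *IEEE Transactions on Information Theory*, 10(4), 1964.

[12] K. G. Larsen, J. Nelson, and H. L. Nguyen. Time lower bounds for nonadaptive turnstile streaming algorithms. In *Proc. STOC*, 2015.

[13] K. Lee, Y. Bresler, and M. Junge. Oblique pursuits for compressed sensing. *IEEE Transactions on Information Theory*, 59(9), 2013. arXiv:1207.2681.

[14] J. Nelson and H. L. Nguyen. Sparsity lower bounds for dimensionality reducing maps. In *Proc. STOC*, 2013.

[15] J. Nelson, H. L. Nguyen, and D. Woodruff. On deterministic sketching and streaming for sparse recovery and norm estimation. *Linear Algebra and its Applications*, 441, 2014.

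[16] M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-gaussian concentration. *Electronic Communications in Probability*, 18, 2013.

[17] K. Schnass and P. Vandergheynst. Dictionary preconditioning for greedy algorithms. *IEEE Transactions on Signal Processing*, 56(5), 2008.
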